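\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}

\title{A Counting Proof of the Optimal Ratio for Partial Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal threshold can often be certified before all calibration scores are known. Yu, Gu, Partovi Nia, and Asgharian proved that, for finite thresholds at high coverage, their rank-layer procedure finds a certificate within the best deterministic factor of the minimum prefix cost. We give a simpler proof of this theorem. It follows one quantity, the number $s$ of examples that a minimum certificate leaves unresolved. At threshold $q$, the procedure makes at most $sq$ queries outside the certificate, while the certificate contains at least $(s+1)q$ queries. The argument needs neither a formula for the minimum cost nor a case distinction. It gives the sharp constant with ties, unequal or empty pools, and any visitation order.
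\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
Conformal prediction turns an order statistic of calibration scores into prediction sets with guaranteed marginal coverage \citep{angelopoulos2023}. When every example has a ranked pool of candidates, a natural score is the rank of the first acceptable one. Learning this score means verifying candidates, and each verification has a cost.

\citet{yu2026} showed how to recover the $k$th smallest of $n$ such scores while leaving some searches unfinished. Their \emph{rank-layer calibration} advances all searches one rank at a time, until the observed verdicts form a \emph{certificate} for the threshold. Put $m=n-k+1$. Their main result, Theorem~3, states that for a finite threshold $q$ and $k\ge m$, rank-layer costs at most $2-1/m$ times as much as the cheapest certificate that checks candidates in order. No deterministic policy of this kind has a better factor.

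Consider the five pools in Figure~\ref{fig:example}. The certificate shown there leaves one search unfinished, and rank-layer can waste up to $q$ queries on it. The certificate itself, however, pays for two searches of that depth. Our proof rests on the general form of this pattern: a certificate that leaves $s$ examples unresolved must contain $q-1$ negative verdicts on each of $s+1$ examples.

\begin{figure}[ht]
\centering
\begin{tabular}{@{}ccccccl@{}}
\toprule
Pool & Rank 1 & Rank 2 & Rank 3 & Rank 4 & Score & Status\\
\midrule
1 & \fbox{0} & & & & $+\infty$ & resolved\\[2pt]
2 & \fbox{1} & & & & 1 & resolved\\[2pt]
3 & \fbox{0} & \fbox{0} & \fbox{0} & \fbox{1} & 4 & resolved\\[2pt]
4 & \fbox{0} & \fbox{0} & \fbox{0} & \fbox{1} & 4 & resolved\\[2pt]
5 & 0 & 0 & 0 & 1 & 4 & unresolved\\
\bottomrule
\end{tabular}
\caption{\textbf{One unresolved example, two deep searches.} Here $n=5$ and $k=m=3$. The ten boxed verdicts force the third smallest score to be $q=4$, whatever pool 5 contains.}
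\label{fig:example}
\end{figure}

This count gives the factor $2-1/m$ directly (Theorem~\ref{thm:ratio}). It replaces the optimization over evidence groups, the two-parameter charging inequality, and the separate treatment of $q=1$ in the original proof. The theorem, the algorithm, and the construction showing sharpness are due to \citet{yu2026}; our contribution is the proof of the upper bound. Appendix~\ref{app:proofs} derives both bounds from the definitions.

\section{PROBLEM SETUP}
\label{sec:setup}
\paragraph{Verdicts and the threshold.}
Example $i\in\{1,\ldots,n\}$ has a pool of known finite size $K_i\ge0$. Its candidate at rank $j$ carries a hidden verdict $z_{ij}\in\{0,1\}$, called positive when it equals one and negative otherwise. Fix $1\le k\le n$. The scores and the threshold of the verdict table are
\[
 \kappa_i=\min\{j:z_{ij}=1\},\qquad q=\kappa_{(k)},
\]
where $\min\varnothing=+\infty$ and $\kappa_{(k)}$ denotes the $k$th smallest score. Calibration at miscoverage $\alpha$ takes $k=\lceil(n+1)(1-\alpha)\rceil$. The cost analysis concerns a fixed table and uses no distributional assumption.

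\paragraph{Certificates and cost.}
Let $Q$ be a set of positions $(i,j)$. A \emph{completion} of $Q$ is any table with the same pool sizes that agrees with the true verdicts on $Q$. We call $Q$ a \emph{certificate} if all its completions have threshold $q$, and a \emph{prefix set} if it contains an initial segment, possibly empty, of each pool. The benchmark is
\[
 W=\min\{|Q|:Q\text{ is a prefix set and a certificate}\}.
\]
A \emph{prefix policy} repeatedly chooses a pool and pays one unit to query its next verdict. The policy is \emph{exact} if, on every table, its queries form a certificate when it stops.

\section{PARTIAL VERIFICATION}
\label{sec:verification}
We recall the stopping rule and the procedure of \citet{yu2026} in the form used by the proof.

\subsection{Extreme completions}
Write $Q^0$ and $Q^1$ for the completions that fill every position outside $Q$ with zero and with one, respectively. Turning a negative into a positive cannot raise a score, so the threshold of any completion lies between those of $Q^1$ and $Q^0$. Thus $Q$ is a certificate exactly when these two thresholds agree. This is the stopping test $L_{(k)}=U_{(k)}$ of \citet{yu2026}, whose bounds $L_i$ and $U_i$ are the scores in $Q^1$ and $Q^0$.

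A prefix set $Q$ \emph{resolves} example $i$ if it contains a positive from pool $i$ or contains the whole pool. In either event it includes every rank up to $\min\{\kappa_i,K_i\}$. Otherwise the example is \emph{unresolved}. Empty pools are resolved from the start.

\subsection{The rank-layer procedure}
In layer $b=1,2,\ldots$, rank-layer queries rank $b$ of every example that is still unresolved, in an arbitrary order. It halts at the first moment when its queries form a certificate. Every score is known after $\max_iK_i$ layers, so this is an exact prefix policy.

Let $T$ be its cost. For finite $q$, the first $q$ layers, if run to the end, query the set
\begin{equation}
 R=\bigl\{(i,j):1\le j\le\min\{\kappa_i,K_i,q\}\bigr\}.
 \label{eq:layers}
\end{equation}
This set does not depend on the visitation order. We write $T^+=|R|$.

\section{VERIFICATION COMPLEXITY}
\label{sec:complexity}
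We state the cost bound, describe the count behind it, and compare that count with the original argument.

\subsection{One count gives the optimal ratio}
The statement below includes the strengthening from $T$ to $T^+$ given in Appendix~A.7 of the original paper.

\begin{theorem}[Optimal prefix ratio; \citealp{yu2026}]
\label{thm:ratio}
Let $k\ge m=n-k+1$. On any verdict table with $q<\infty$, and for any choice of orders within the layers,
\begin{equation}
 W\le T\le T^+\le\left(2-\frac1m\right)W.
 \label{eq:ratio}
\end{equation}
\end{theorem}

\paragraph{Sharpness.}
Fix $n$ and $k\ge m$, and let $T_\pi(I)$ be the cost of policy $\pi$ on table $I$. Then
\begin{equation}
 \inf_\pi\ \sup_I\frac{T_\pi(I)}{W(I)}=2-\frac1m,
 \label{eq:minimax}
\end{equation}
where $\pi$ ranges over deterministic exact prefix policies and $I$ over tables with $n$ pools and a finite threshold.

\paragraph{Unresolved examples control both costs.}
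Suppose a minimum prefix certificate leaves $s$ examples unresolved. Rank-layer exceeds it only on those examples, by at most $q$ queries each. Filling the unknown verdicts with zeros shows that the certificate holds $k$ positives on distinct examples, so $s+1\le m$. Filling them with ones shows that it holds $(s+1)(q-1)$ negatives. Hence
\[
 T^+-W\le sq,\qquad W\ge(s+1)q,
\]
and the relative excess is at most $s/(s+1)\le1-1/m$. Appendix~\ref{app:upper} writes out each step, and Appendix~\ref{app:lower} proves sharpness.

\subsection{What the count replaces}
The only earlier proof that we know is that of \citet{yu2026}. It first expresses $W$ as a minimum over two groups of examples (their Theorem~2). A group $A$ of size $k$ bounds the threshold from above, and a group $D$ of size $m$ bounds it from below. For an optimal pair, the proof charges work separately on $A$, on $D\setminus A$, and outside $A\cup D$. It tracks the overlap $t=|A\cap D|$ and the number $a$ of pools in $D\setminus A$ that reach rank $q$. For $q\ge2$ it then verifies
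\[
 (m-t)q+a\bigl[(m-1)(q-2)-1\bigr]\ge0,
\]
and a different argument covers $q=1$.

The obstacle to a direct estimate is that members of $D$ may be short exhausted pools, which cost almost nothing. The inequality $W\ge mq$ would finish the proof, but it is false: Figure~\ref{fig:example} has $W\le10$ and $mq=12$. We instead look for negatives only on examples whose score in $Q^1$ is \emph{finite}. This guarantees $s+1$ witnesses in place of $m$. Each of them costs a full $q-1$ negatives, and their number is tied to the excess work that they must pay for. Positives and negatives are counted separately, so the overlap between the examples supplying them never enters.

\section{RELATED WORK}
\noindent\textbf{Conformal prediction.}
\citet{fisch2021} and \citet{quach2024} calibrate sets to contain at least one acceptable output. \citet{yu2026} introduce the verification model studied here. We reuse three of their devices: the extreme completions from their Theorem~1, the charge of $q$ queries per omitted example, and the separate counting of positives and negatives, which they apply to certificates without the prefix restriction. The new step bounds the size of a certificate from below by the number of examples it leaves unresolved.

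\smallskip
\noindent\textbf{Evaluation against the cheapest certificate.}
\citet{charikar2002} compare query strategies with the cheapest proof of a function's value. \citet{cicalese2010} find the optimal deterministic ratio for symmetric Boolean functions, also by counting the zeros and ones that a proof must contain. \citet{tseng2011} test extrema while paying for leading input bits, a prefix restriction similar to the present one.

\smallskip
\noindent\textbf{Selection under uncertainty.}
\citet{kahan1991} and \citet{feder2003} use queries to find order statistics of imprecisely known values. \citet{gupta2011} allow a query to return a smaller interval and obtain $2$-competitive selection algorithms in several such models. Our proof invokes none of these results.

\section{DISCUSSION}
The factor $2-1/m$ is the largest value of $(2s+1)/(s+1)$ over $0\le s\le m-1$. A certificate pays the price of $s+1$ searches of depth $q$, and rank-layer adds at most $s$ more. The assumption $k\ge m$ enters the upper bound once, to let the $k$ positives pay for the last step of those $s+1$ searches. Appendix~\ref{app:extra} shows that the same count also recovers the bounds that the original proof gives without this assumption.

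\smallskip
\noindent\textbf{Limitations.}
The scope is that of the original theorem: queries follow rank order and cost one unit, and the threshold is finite. The upper bound applies to each realization of a random visitation order, but the lower bound covers deterministic policies only. We do not rederive the exact formula for $W$, which remains useful for computing the benchmark.

\section*{AI Use Statement}
This paper, including its proofs, was written by a language model. The proofs have not been formally verified.

\begin{thebibliography}{10}
\bibitem[Angelopoulos and Bates(2023)]{angelopoulos2023}
A.~N. Angelopoulos and S.~Bates.
Conformal prediction: A gentle introduction.
\emph{Foundations and Trends in Machine Learning}, 16(4):494--591, 2023.

\bibitem[Charikar et~al.(2002)]{charikar2002}
M.~Charikar, R.~Fagin, V.~Guruswami, J.~Kleinberg, P.~Raghavan, and A.~Sahai.
Query strategies for priced information.
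\emph{Journal of Computer and System Sciences}, 64(4):785--819, 2002.

\bibitem[Cicalese et~al.(2010)]{cicalese2010}
F.~Cicalese, T.~Gagie, E.~Laber, and M.~Milani\v{c}.
Competitive Boolean function evaluation: Beyond monotonicity, and the symmetric case.
arXiv:1006.4136, 2010.

\bibitem[Feder et~al.(2003)]{feder2003}
T.~Feder, R.~Motwani, R.~Panigrahy, C.~Olston, and J.~Widom.
Computing the median with uncertainty.
\emph{SIAM Journal on Computing}, 32(2):538--547, 2003.

\bibitem[Fisch et~al.(2021)]{fisch2021}
A.~Fisch, T.~Schuster, T.~Jaakkola, and R.~Barzilay.
Efficient conformal prediction via cascaded inference with expanded admission.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Gupta et~al.(2011)]{gupta2011}
M.~Gupta, Y.~Sabharwal, and S.~Sen.
The update complexity of selection and related problems.
arXiv:1108.5525, 2011.

\bibitem[Kahan(1991)]{kahan1991}
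S.~Kahan.
A model for data in motion.
In \emph{ACM Symposium on Theory of Computing}, 1991.

\bibitem[Quach et~al.(2024)]{quach2024}
V.~Quach, A.~Fisch, T.~Schuster, A.~Yala, J.~H. Sohn, T.~Jaakkola, and R.~Barzilay.
Conformal language modeling.
In \emph{International Conference on Learning Representations}, 2024.

\bibitem[Tseng and Kirkpatrick(2011)]{tseng2011}
K.-C.~R. Tseng and D.~Kirkpatrick.
Input-thrifty extrema testing.
In \emph{Algorithms and Computation (ISAAC)}, 2011.

\bibitem[Yu et~al.(2026)]{yu2026}
Z.~Yu, Y.~Gu, V.~Partovi~Nia, and M.~Asgharian.
Conformal prediction under partial verification.
arXiv:2610.10829, 2026.
\end{thebibliography}

\appendix
\section{PROOFS}
\label{app:proofs}

\subsection{The upper bound}
\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The set $R$ in \eqref{eq:layers} reveals every score that is at most $q$ and shows that the others exceed $q$. It is therefore a certificate, and rank-layer halts by the end of layer $q$. This gives $W\le T\le T^+$.

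Take a prefix certificate $Q$ of size $W$, and let $s$ be the number of examples it leaves unresolved. The set $R\setminus Q$ has no position on a resolved example and at most $q$ on an unresolved one, so $T^+\le W+sq$.

Since $Q^0$ has a finite threshold, at least $k$ examples have a positive in $Q$. These examples are resolved, so $s+1\le n-k+1=m$.

In $Q^1$, these examples and the $s$ unresolved ones all have finite scores. Since $Q^1$ has threshold $q$, at most $k-1$ scores lie below $q$. Hence at least $(k+s)-(k-1)=s+1$ examples have a finite score of at least $q$ in $Q^1$. Each of their pools begins with $q-1$ negatives, and every negative of $Q^1$ belongs to $Q$.

Adding the positives and negatives of $Q$, and using $k\ge m\ge s+1$, we obtain
\[
 W\ge k+(s+1)(q-1)\ge(s+1)q.
\]
Therefore
\[
 T^+\le W+sq\le\left(2-\frac1{s+1}\right)W\le\left(2-\frac1m\right)W.\qedhere
\]
\end{proof}

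\subsection{Sharpness}
\label{app:lower}
The adversary is that of \citet{yu2026}, with unneeded candidates removed.

\begin{proof}[Proof of \eqref{eq:minimax}]
Theorem~\ref{thm:ratio}, applied with a fixed visitation order, bounds the left side by $2-1/m$. For the reverse inequality, fix a deterministic exact prefix policy $\pi$ and an integer $r\ge2$. Take $k-m$ pools consisting of a single positive, and $2m-1$ long pools of size $r$ that are negative below rank $r$. This makes $n$ pools. Answer the first $m-1$ queries at rank $r$ negatively and all later ones positively.

At every stage, the answers agree with a table in which exactly $m$ long pools end in a positive. Such a table has threshold $r$. While fewer than $k$ positives have been seen, the answers also agree with their zero completion, whose threshold is infinite. Hence $\pi$ must see $k$ positives, which requires all $2m-1$ queries at rank $r$. By the prefix rule it reads every verdict. The answers define a table $I_r$ on which the deterministic policy $\pi$ makes these same queries.

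The $k$ pools of $I_r$ that contain a positive form a prefix certificate. Indeed, in any completion at least $k$ scores are at most $r$, and at most $(k-m)+(m-1)<k$ scores lie below $r$. Thus
\[
 \frac{T_\pi(I_r)}{W(I_r)}\ge\frac{k-m+(2m-1)r}{k-m+mr}
 \longrightarrow2-\frac1m\qquad(r\to\infty).\qedhere
\]
\end{proof}

\subsection{Additional bounds at any coverage level}
\label{app:extra}
This subsection is not needed for the theorem. \citet{yu2026} also note that, for any $1\le k\le n$,
\[
 T^+\le\frac nk\,W\quad(q=1),\qquad
 T^+\le\min\left\{2W-q,\ \left(2-\frac1m\right)W\right\}\quad(2\le q<\infty).
\]
Both follow from the first four paragraphs of the proof in Appendix~\ref{app:upper}, which do not use $k\ge m$. For $q=1$ we have $T^+\le n$ and $W\ge k$.

For $q\ge2$, choose $s+1$ examples with a finite score of at least $q$ in $Q^1$, and suppose $u$ of them are unresolved. The set $Q$ contains the first $q-1$ ranks of all the chosen examples, and also rank $q$ of the resolved ones. Hence
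\[
 W\ge(s+1)q-u,\qquad T^+-W\le sq-u(q-1)\le sq-u.
\]
It follows that $T^+-W\le W-q$ and $T^+-W\le(m-1)q$. The first inequality is $T^+\le2W-q$. Adding $m-1$ times the first to the second gives $m(T^+-W)\le(m-1)W$, which is the remaining bound.

\end{document}
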